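# A Short Proof of Strong Polynomiality for Dynamic Pricing with Reference Price Effect

Claude

*Autonomous unpublished manuscript*

Chen, Hu and Hu showed that a finite horizon pricing problem with piecewise linear demand, exponentially smoothed reference prices and price bounds can be solved in strongly polynomial time when consumers are loss-averse and the parameters satisfy $\eta^--\eta^+\le 2a_t-2\alpha a_{t+1}$. We give a short proof of this theorem under the same condition. One comparison of two solutions of the first-order conditions shows that at most $8t+1$ patterns of active constraints occur in the first $t$ periods. Listing them solves the $T$-period problem in $O(T^2)$ arithmetic operations. The proof needs no value functions, concavity, supermodularity or envelope theorems. The same authors' $O(T^3)$ bound for a gain-seeking special case ($\alpha=0$, $\eta^-=0$, $\eta^+\le 2a_t$) follows as a corollary.

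*Key words*: dynamic pricing, reference price effects, first-order conditions, strongly polynomial algorithms

## 1. Introduction

Consumers who buy a product repeatedly judge its price against the prices they remember. A discount therefore raises demand today and lowers it later, and a firm has to choose its whole price path at once. Reference price models summarize this memory in one number, and they let demand respond at different rates to prices above and below it. The resulting kink in the profit function is the main obstacle to computing optimal prices exactly.

Chen et al. (2015) overcame this obstacle. Their main result is an exact $O(T^3)$ algorithm for loss-averse consumers, with time-varying demands and price bounds, under one condition on the parameters (their Assumption 4 and Algorithm 2). Their proof constructs the value functions of a dynamic program. It establishes strong concavity, supermodularity and a single crossing property, and it uses an envelope theorem to control the kinks. It then restores the constraints in two further steps and bounds the numbers of kinks and breakpoints by coupled recursions.

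In this paper we prove the result directly from the first-order conditions. Each period is in one of nine regimes: the price is below, at or above the reference price, and it is at its lower bound, between its bounds or at its upper bound. We number the regimes so that any two solutions of the conditions are ordered the same way in every period. This takes one induction with two cases (Lemma 2), and it replaces all of the structural analysis described above. It implies that only $O(T)$ regime sequences occur, so an algorithm can list them all. The running time is $O(T^2)$, and we also bound the encoding length of the numbers computed.

The model goes back to Greenleaf (1995). Fibich et al. (2003) and Popescu and Wu (2007) study its long run behavior under stationary demand. The work closest to ours is Chen et al. (2015), and we know of no other proof of their theorem. Statement numbers and running times quoted here refer to that manuscript. We have not seen the text of the journal version (Chen et al. 2017) and claim no priority over it for the quadratic bound. Up to scaling, the two constants in our induction are the constants $A_t$ and $B_t$ in the proof of their Proposition 5, which uses a transformation of Chen et al. (2016). Our comparison lemma is a first-order counterpart of their concavity and monotonicity results.

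We also borrow three general ideas. That a monotone solution path meets few active sets is familiar from parametric complementarity problems (Cottle 1972, Pang and Chandrasekaran 1985). Johnson (2013) and Kolmogorov et al. (2016) pass piecewise linear derivatives along a chain to solve total variation problems. Mitze and Mönnigmann (2019) list the active sets of a linear-quadratic control problem by extending them one stage at a time. What we add is the ordering of the nine regimes and its direct proof.

Section 2 states the model. Section 3 treats loss-averse consumers, Section 4 deduces the gain-seeking special case, and Section 5 concludes. All proofs are in the appendix.

## 2. Model

A firm sets prices $p_1,\dots,p_T$. Given an initial reference price $r_1$ and a memory factor $\alpha\in[0,1)$, the reference prices follow

$$r_{t+1}=\alpha r_t+(1-\alpha)p_t. \tag{1}$$

The profit in period $t$ is

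$$\pi_t(r,p)=p\,\bigl(b_t-a_tp+\eta_t^+\max\{r-p,0\}+\eta_t^-\min\{r-p,0\}\bigr),$$

where $a_t,b_t,\eta_t^+,\eta_t^-\ge0$. For given bounds $0\le L_t\le U_t<\infty$, the firm solves

$$\max\ \sum_{t=1}^T\pi_t(r_t,p_t)\qquad\text{s.t. (1) and } p_t\in[L_t,U_t],\quad t=1,\dots,T. \tag{2}$$

Chen et al. (2015) take the gain and loss coefficients to be constants $\eta^+$ and $\eta^-$. Consumers are then called loss-averse if $\eta^+<\eta^-$ and gain-seeking if $\eta^+>\eta^-$. We let the coefficients depend on $t$ because this adds no work and is used in Section 4.

Running times count arithmetic operations and comparisons. An algorithm is *strongly polynomial* if this count is polynomial in $T$ and, on rational input, every number it computes has encoding length polynomial in that of the input.

## 3. Loss-averse Consumers

The following assumption is in force throughout this section.

**Assumption 1.** *We have $\eta_t^+\le\eta_t^-$ for all $t$. For $1\le t\le T-1$, we have $\eta_{t+1}^->0$ and*

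$$2\alpha a_{t+1}+\eta_{t+1}^-\le 2a_t+\eta_t^+.$$

For constants $\eta^+<\eta^-$, this says exactly that $\eta^--\eta^+\le2a_t-2\alpha a_{t+1}$ for $t\le T-1$, which is Assumption 4 of Chen et al. (2015). We first write down the optimality conditions, then show that their solutions are ordered, and finally give the algorithm.

### 3.1. Optimality Conditions

Write $d_t=p_t-r_t$. The *period $t$ conditions* are (1) together with

$$\lambda_t=\alpha\lambda_{t+1}+(1-\alpha)e_tp_t, \tag{3}$$

$$\lambda_{t+1}=2a_tp_t-b_t+e_tp_t+e_td_t+n_t, \tag{4}$$

$$e_t\in[\eta_t^+,\eta_t^-],\qquad e_t=\eta_t^+\ \text{ if } d_t<0,\qquad e_t=\eta_t^-\ \text{ if } d_t>0, \tag{5}$$

$$p_t\in[L_t,U_t],\qquad n_t\ge0\ \text{ if } p_t>L_t,\qquad n_t\le0\ \text{ if } p_t<U_t. \tag{6}$$

Here $\lambda_t$ is a scaled shadow price of $r_t$, $e_t$ is the slope of the reference price effect, and $n_t$ is the net multiplier of the price bounds. A *$t$-path* is a solution of the conditions of periods $1,\dots,t$ with the given $r_1$. A $T$-path is *complete* if $\lambda_{T+1}=0$.

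**Lemma 1.** *Problem (2) has an optimal solution, and every optimal solution is the price sequence of a complete path.*

### 3.2. Structures

Define the *regime* $k_t$ of period $t$ by Table 1, using the first row when $L_t=U_t$. The numbers increase with $d_t$ in the middle row and decrease with $d_t$ in the outer rows. The reason is that when the price is held at a bound, a higher reference price lowers $d_t$.

**Table 1. The regime $k_t$**

| | $d_t<0$ | $d_t=0$ | $d_t>0$ |
|---|:-:|:-:|:-:|
| $p_t=L_t$ | 3 | 2 | 1 |
| $L_t<p_t<U_t$ | 4 | 5 | 6 |
| $p_t=U_t$ | 9 | 8 | 7 |

Once the regime is fixed, the period $t$ conditions are linear equations and weak or strict linear inequalities, provided that we use $w_t=e_tp_t$ as a variable in place of $e_t$. Indeed, $e_t$ is a known constant in the outer columns. In the middle column $e_td_t=0$, and since $p_t\ge0$, condition (5) amounts to $\eta_t^+p_t\le w_t\le\eta_t^-p_t$.

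The next lemma is the main step. When comparing two paths, we mark the second with primes and write $\Delta x=x'-x$.

**Lemma 2.** *Suppose Assumption 1 holds. Any two $t$-paths, $1\le t\le T$, have the following properties.*

*(a) If $\Delta r_{t+1}>0$, then $\Delta\lambda_{t+1}\ge(2a_t+\eta_t^+)\Delta r_{t+1}$.*

*(b) If $\Delta r_{t+1}\ge0$, then $\Delta r_t\ge0$ and $\Delta k_t\ge0$.*

*(c) If $\Delta r_t>0$, then $\Delta\lambda_{t+1}>0$.*

Part (a) carries the induction, part (b) orders the paths, and part (c) shows that all complete paths have the same $r_T$.

Call $\sigma=(k_1,\dots,k_t)$ a *pattern* if it is the regime sequence of some $t$-path. Let $S(\sigma)\subseteq\mathbb R^2$ be the set of pairs $(r_{t+1},\lambda_{t+1})$ reached by such paths. For the empty pattern put $S(\emptyset)=\{r_1\}\times\mathbb R$.

**Proposition 1.** *Suppose Assumption 1 holds. There are at most $8t+1$ patterns of length $t$, and for each pattern $\sigma$ the set $S(\sigma)$ is a convex subset of a line.*

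### 3.3. Computation

Given a pattern $\sigma$ of length $t-1$ and a regime $k$, let $E(\sigma,k)$ be the system consisting of $(r_t,\lambda_t)\in S(\sigma)$ and the period $t$ conditions in regime $k$. By Proposition 1, this is a linear system of bounded size. Period $t$ shares only the variables $r_t$ and $\lambda_t$ with earlier periods. Hence the solutions of $E(\sigma,k)$ are exactly the last periods of the $t$-paths with regime sequence $(\sigma,k)$.

**Algorithm 1**

**step 1:** For $t=1,\dots,T$, for each pattern $\sigma$ of length $t-1$ and each $k\in\{1,\dots,9\}$, test whether $E(\sigma,k)$ is solvable. If so, record the pattern $(\sigma,k)$ and compute $S(\sigma,k)$ by projecting the solution set onto $(r_{t+1},\lambda_{t+1})$.

**step 2:** Find a pattern $(k_1,\dots,k_T)$ for which $E(k_1,\dots,k_T)$ has a solution with $\lambda_{T+1}=0$. Take $r_T$ from that solution.

**step 3:** For $t=T-1,\dots,1$, solve $E(k_1,\dots,k_t)$ with $r_{t+1}$ fixed at the value already found. Take $r_t$ and $p_t$ from the solution.

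**step 4:** Choose $p_T$ to maximize $\pi_T(r_T,\cdot)$ on $[L_T,U_T]$, and output $p_1,\dots,p_T$.

**Theorem 1.** *Suppose Assumption 1 holds. Algorithm 1 solves problem (2) exactly in $O(T^2)$ time and is strongly polynomial.*

## 4. The Gain-seeking Case

The second exact result of Chen et al. (2015), their Proposition 8, concerns the following setting.

**Assumption 2.** *We have $\alpha=0$. For all $t$, $\eta_t^-=0$ and $\eta_t^+=\eta$, where $0<\eta\le2a_t$.*

As in their paper and in Ahn et al. (2007), we split the horizon into blocks and solve a longest path problem. Each block turns out to be an instance of Theorem 1, so no further structural analysis is needed.

**Proposition 2.** *Suppose Assumption 2 holds. Problem (2) can be solved exactly by a strongly polynomial algorithm in $O(T^3)$ time.*

## 5. Conclusion

Under the parameter condition of Chen et al. (2015), the regime sequences allowed by the first-order conditions of the loss-averse pricing problem form a chain. This gives an exact quadratic time algorithm, and their gain-seeking special case reduces to it. The inequality between consecutive periods in Assumption 1 is used once, to pass a slope bound from one period to the next. We do not settle whether the loss-averse problem has a strongly polynomial algorithm without it.

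## Appendix

### Proof of Lemma 1

An optimal solution exists by compactness. Since $p_t\ge0$ and $\eta_t^+\le\eta_t^-$, any optimal solution, together with $v_t=\max\{\eta_t^+d_t,\eta_t^-d_t\}$, maximizes $\sum_tp_t(b_t-a_tp_t-v_t)$ subject to (1), the price bounds and $v_t\ge\eta_t^\pm d_t$.

Karush–Kuhn–Tucker multipliers exist at every local maximum of a continuously differentiable function under linear constraints (Bertsekas 1999, Section 3.3). Up to a constant, the Lagrangian is

$$\sum_{t=1}^T\Bigl[p_t(b_t-a_tp_t-v_t)+\sum_\pm u_t^\pm(v_t-\eta_t^\pm d_t)-n_tp_t+\frac{\lambda_{t+1}}{1-\alpha}\bigl(\alpha r_t+(1-\alpha)p_t-r_{t+1}\bigr)\Bigr].$$

Here $u_t^\pm\ge0$, and $n_t$ is the multiplier of the upper price bound minus that of the lower one. Complementary slackness gives (6).

Stationarity in $v_t$ gives $u_t^++u_t^-=p_t$. By complementary slackness, $\eta_t^+u_t^++\eta_t^-u_t^-=e_tp_t$ for some $e_t$ satisfying (5), and then $v_t=e_td_t$. Stationarity in $p_t$ gives (4). Stationarity in $r_t$ gives (3) for $2\le t\le T$, and stationarity in $r_{T+1}$ gives $\lambda_{T+1}=0$. Finally, define $\lambda_1$ by (3). ∎

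### Proof of Lemma 2

We use induction on $t$. Part (a) for $t-1$ and Assumption 1 give

$$\Delta r_t>0\quad\Longrightarrow\quad\Delta\lambda_t\ge(2\alpha a_t+\eta_t^-)\Delta r_t>0. \tag{7}$$

For $t=1$ this is vacuous, because $r_1$ is fixed.

Drop the subscript $t$, and write $q=r_{t+1}$ and $\mu=\lambda_{t+1}$. If $\Delta r=\Delta p=0$, then $\Delta q=\Delta k=0$ and there is nothing to prove. Otherwise, label the paths so that

$$\Delta r>0\qquad\text{or}\qquad\Delta r=0<\Delta p.$$

We show that under this labeling $\Delta q>0$ and (a)–(c) hold. This suffices, because under the opposite labeling the hypotheses of all three parts then fail.

From the definitions, (1), (3) and (4),

$$\Delta p=\Delta r+\Delta d,\qquad\Delta q=\Delta r+(1-\alpha)\Delta d,\qquad\Delta(ep)=e\,\Delta p+p'\Delta e, \tag{8}$$

$$\Delta\lambda=\alpha\,\Delta\mu+(1-\alpha)\Delta(ep), \tag{9}$$

$$\Delta\mu=2a\,\Delta p+\Delta(ep)+\Delta(ed)+\Delta n. \tag{10}$$

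By (5), $ed=\max\{\eta^+d,\eta^-d\}$ is a nondecreasing function of $d$, and $\Delta d\,\Delta e\ge0$. So there are two cases.

*Case 1: $\Delta d\ge0$ and $\Delta e\ge0$.* Here $\Delta r$ and $\Delta d$ are nonnegative and not both zero, so (8) gives $\Delta p\ge\Delta q>0$. Thus $p<U$ and $p'>L$, and (6) gives $n\le0\le n'$. By (10) and (8),

$$\Delta\mu\ \ge\ 2a\,\Delta p+\Delta(ep)\ \ge\ (2a+\eta^+)\Delta p\ \ge\ (2a+\eta^+)\Delta q,$$

which proves (a). The first inequality also gives $\Delta\mu\ge\Delta(ep)$. Hence $\Delta\mu\ge\Delta\lambda$ by (9), and (c) follows from (7).

Since $p'>p$, either the second path is in a later row of Table 1 or both paths are in the middle row. As $\Delta d\ge0$, we get $\Delta k\ge0$ either way. This proves (b).

*Case 2: $\Delta d\le0$ and $\Delta e\le0$, not both zero.* The labeling forces $\Delta r>0$, so $t\ge2$ and $\eta^->0$. By (8),

$$\Delta p\le\Delta r,\qquad\Delta q\le\Delta r,\qquad\Delta(ep)<\eta^-\Delta r. \tag{11}$$

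To check the last inequality, note that $e\,\Delta p\le\eta^-\Delta r$ and $p'\Delta e\le0$. If $\Delta d<0$, then $\Delta p<\Delta r$ and the first of these is strict. If $\Delta d=0$, then $\Delta e<0$ and $p'=p+\Delta r>0$, so the second is strict.

Now (9), (7) and (11) give

$$\alpha\,\Delta\mu\ >\ (2\alpha a+\eta^-)\Delta r-(1-\alpha)\eta^-\Delta r\ =\ \alpha(2a+\eta^-)\Delta r.$$

Therefore $\alpha>0$ and $\Delta\mu>(2a+\eta^-)\Delta r$. This proves (c). It also proves (a), since $\Delta r\ge\Delta q$ and $\eta^-\ge\eta^+$.

By (10), (11) and $\Delta(ed)\le0$,

$$\Delta n\ \ge\ \Delta\mu-(2a+\eta^-)\Delta r\ >\ 0.$$

So $n<0$ or $n'>0$, and (6) gives $p=L$ or $p'=U$. Hence $\Delta p\ge0$ and $\Delta q\ge\alpha\,\Delta r>0$. Moreover, either the second path is in a later row of Table 1 or both paths are in the same outer row. As $\Delta d\le0$, we get $\Delta k\ge0$ either way. This proves (b). ∎

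### Proof of Proposition 1

The case $t=0$ is immediate. For $t\ge1$, label any two $t$-paths so that $\Delta r_{t+1}\ge0$. Applying Lemma 2(b) to periods $t,t-1,\dots,1$ gives $\Delta k_s\ge0$ for all $s\le t$. Distinct patterns therefore have distinct sums $k_1+\dots+k_t$. These sums are integers in $[t,9t]$, so there are at most $8t+1$ patterns.

The paths with pattern $\sigma$ are the solutions of a linear system, so their projection $S(\sigma)$ is convex. By Lemma 2(a), it has no two points with $\Delta r_{t+1}>0>\Delta\lambda_{t+1}$, so its interior is empty. A convex set in the plane with empty interior lies on a line. ∎

### Proof of Theorem 1

*Correctness.* Every prefix of a pattern is a pattern, so step 1 finds all patterns. By Lemma 1, some complete path has optimal prices $p_t^*$ and reference prices $r_t^*$. Hence step 2 finds a solution. That solution is the last period of a complete path, so Lemma 2(c), applied in both orders, gives $r_T=r_T^*$.

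Consider period $t$ in step 3, and suppose $r_{t+1}=r_{t+1}^*$. The system is solvable, because the preceding solution has $(r_{t+1},\lambda_{t+1})\in S(k_1,\dots,k_t)$. Any solution is the last period of a $t$-path ending at $r_{t+1}^*$. Lemma 2(b), applied in both orders, gives $r_t=r_t^*$, and then (1) gives $p_t=p_t^*$. Finally, $p_T$ affects only the last term of (2), so step 4 completes an optimal solution.

*Running time.* A bounded number of linear equations and inequalities in a bounded number of variables can be tested, solved and projected in $O(1)$ operations by Fourier–Motzkin elimination. A derived inequality is strict when one of its parents is.

To store $S(\sigma)$, compute the range of its first coordinate, noting which endpoints are included. If this range is a point, also store the range of the second coordinate. Otherwise, by Proposition 1, $S(\sigma)$ is the graph of an affine function on this range. Compute two of its points and store the slope and intercept. Store the pattern itself as its last regime and a pointer to its prefix.

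Each system $E$ then takes $O(1)$ time. Step 1 examines at most $\sum_{t=0}^{T-1}9(8t+1)=O(T^2)$ systems, and steps 2 and 3 examine $O(T)$. Step 4 maximizes at most two quadratics over intervals.

*Encoding length.* Call a number or vector *short* if its encoding length is polynomial in that of the input. We use the following standard fact (Schrijver 1986, Theorem 10.2). A polyhedron in $\mathbb R^m$ defined by rational inequalities, each of encoding length at most $\varphi$, equals $\operatorname{conv}V+\operatorname{cone}W$ for finite sets $V,W$ of vectors of encoding length at most $4m^2\varphi$.

The paths with pattern $\sigma$ solve a linear system with $O(T)$ variables and short coefficients. Making its inequalities weak gives the closure of its solution set, which projects onto the closure of $S(\sigma)$. The latter is therefore generated by short points and directions, so the stored endpoints, slope and intercept are short.

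Apply the same fact to the pattern chosen in step 2, with $\lambda_{T+1}=0$ added to its system. By Lemma 2(c) and (b), all its solutions have $r_t=r_t^*$ for $t\le T$, so these values are short too. Every other number the algorithm computes arises from the stored numbers, these values and the input by $O(1)$ operations. ∎

### Proof of Proposition 2

For $e\in\{0,\eta\}$, put $\pi_t^e(r,p)=p\,(b_t-a_tp+e(r-p))$. Since $p\ge0$, we have $\pi_t=\max\{\pi_t^0,\pi_t^\eta\}$. The optimal value of (2) is therefore the maximum of $\sum_t\pi_t^{e_t}(r_t,p_t)$ over the prices and over $e_1,\dots,e_T\in\{0,\eta\}$.

For $1\le i<j\le T+1$, let $\ell(i,j)$ be the maximum of $\sum_{t=i}^{j-1}\pi_t^{e_t}(r_t,p_t)$ over feasible $p_i,\dots,p_{j-1}$, with $e_i=0$ and $e_t=\eta$ for $t>i$. When $i=1$, also try $e_1=\eta$ and keep the larger value. Regard $\ell(i,j)$ as the length of a link from node $i$ to node $j$.

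Choices of $e_2,\dots,e_T$ correspond bijectively to paths from node $1$ to node $T+1$, the intermediate nodes being the periods with $e_t=0$. Because $r_{t+1}=p_t$ and $\pi_t^0$ does not depend on $r_t$, the maximization over the prices and $e_1$ separates along the links. Its value is the length of the path. Thus the length of a longest path equals the optimal value of (2). The prices from its links earn at least this much, since $\pi_t\ge\pi_t^{e_t}$, so they are optimal.

Each link problem is an instance of (2) with $\alpha=0$ and $\eta_t^+=\eta_t^-=e_t$. It satisfies Assumption 1, because $e_t=\eta>0$ after its first period and $\eta\le2a_t$. For fixed $i$, one run of step 1 of Algorithm 1 (two when $i=1$) serves every $j$. Steps 2–4 and the evaluation of $\ell(i,j)$ take $O(T)$ time for each $j$. All link lengths are therefore found in $O(T^3)$ time, and a longest path in this acyclic network is found in $O(T^2)$ time. The link prices are short by Theorem 1, and hence so are the lengths of all links and paths. ∎
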